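\documentclass[numbook,envcountreset,final]{svjour3}

\usepackage[english]{babel}
\usepackage{amssymb,amsmath}

\spnewtheorem{algorithm}[theorem]{Algorithm}{\bf}{\rm}
\smartqed
\def\rit{\mathbb{R}}
\def\prf{\noindent{\it Proof.\enspace}}

\begin{document}

\title{Complexity of fast proximal bundle algorithms via a single square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of Ouorou's complexity estimates for his two fast
proximal bundle algorithms, with the same constants and the same error term.
We add one cutting-plane inequality per step and recognize in the total the
square of the sum of the weighted steps. The proof treats both algorithms at
once and needs no potential function, intermediate lemma or separate first
iteration. It also covers nonincreasing proximity parameters. For the sharp
estimate of the second algorithm, we show that no other weighting of the cuts
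at the iterates and a minimizer gives a proof.
\end{abstract}

\section{Introduction}

Let $f:\rit^n\to\rit$ be convex and possibly nonsmooth, and suppose that
\begin{equation}\label{pb}
\min_{x\in\rit^n} f(x)
\end{equation}
has a solution $x^*$. G\"uler \cite{Gul92} brought Nesterov's acceleration
\cite{Nes83} to the proximal point algorithm for \eqref{pb}. He obtained two
methods, the second of which has an extra momentum term and a worst-case bound
half as large. Ouorou \cite{Ouo20a} made them implementable by computing the
proximal points approximately with a bundle of cutting planes. His main
result, [\cite{Ouo20a}, Theorems 3.1 and 3.2], is that the resulting
algorithms FPBA1 and FPBA2 keep the $O(1/k^2)$ estimates of the exact methods,
up to a weighted sum of the tolerances.

The proof in \cite{Ouo20a} follows the pattern of Beck and Teboulle
\cite{BeTe09}. It goes through three lemmas and three auxiliary vector
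sequences. Each algorithm has its own identity for turning a scalar product
into a difference of squared distances, and its own estimate of the first
iteration. The same pattern is used for related bundle methods in
\cite{Ouo20b,ZYYW26}. The shortest analyses we know of accelerated methods
also rest on a one-step inequality for a potential, made of a weighted function
gap and the squared distance from an auxiliary point to $x^*$. See
\cite{ChDo15,AST21}, the account by moving coordinates in
[\cite{Gas26}, Section 4.5], and \cite{PPR21,BTB20} for methods with the
second momentum term.

Our proof does without this one-step inequality. We leave the scalar products
as they are and add them. Their sum is an explicit quadratic in the steps,
which is bounded by expanding one square. The two algorithms differ only in the
coefficient, $1$ or $2$, of the cross terms. G\"uler's gain is then the factor
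$2$ in $(a+b)^2=a^2+2ab+b^2$.

The ingredients have precedents. Testing an inequality at a convex combination
of the iterate and $x^*$ is a standard device \cite{Tse08,ChDo15}. Kim and
Fessler [\cite{KiFe16}, Section 7.2] write the momentum through a weighted sum
of gradients, and observe that the second momentum term doubles the weights.
Bounding a whole run by one quadratic form is the idea behind performance
estimation \cite{DrTe14}. Our contribution is to combine these into a direct
proof of a few lines. The simplification is one of organization: the
underlying convexity inequalities are those of \cite{Ouo20a}. In particular,
if simplicity is measured only by counting such inequalities, as in the
hypothesis complexity of \cite{BUGDT26}, our proof ties with the known one. We
show that for the sharp estimate of FPBA2 this count cannot be lowered by
recombining the cuts.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean
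scalar product and norm, $f^*=f(x^*)$, and $R=\|x^0-x^*\|$, where $x^0$ is the
starting point. A sum written $\sum_{i<k}$ runs over $i=0,\ldots,k-1$.

Section~\ref{sec-alg} recalls the algorithms and Section~\ref{sec-conv} proves
the estimates. Section~\ref{sec-err}, which the proof does not use, shows that
the weights are forced. Section~\ref{sec-con} concludes.

\section{The algorithms}\label{sec-alg}

\subsection{Description}

Let $\lambda_{-1}=0$ and
$\lambda_k=\frac12\bigl(1+\sqrt{1+4\lambda_{k-1}^2}\bigr)$ for $k\ge0$. Then
$\lambda_0=1$ and
\begin{equation}\label{lrel}
\lambda_k(\lambda_k-1)=\lambda_{k-1}^2,\qquad
\lambda_k\ge\frac{k+2}{2},\qquad k\ge0,
\end{equation}
the inequality because $\lambda_{k+1}\ge\lambda_k+\frac12$. Fix a proximity
parameter $\mu>0$, tolerances $\varepsilon_k\ge0$ and a number
$\rho\in(0,2]$.

\begin{algorithm}\label{fpba}
{\tt Fast Proximal Bundle Algorithm (FPBA)}\\
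Start from $y^0=x^0$. For $k=0,1,\ldots$, perform the following two steps.
\begin{enumerate}
\item Find a convex model $\check f_k:\rit^n\to\rit$ with $\check f_k\le f$
such that the point
$$
y^{k+1}=\arg\min_{z\in\rit^n}
\Bigl\{\check f_k(z)+\frac{\mu}{2}\|z-x^k\|^2\Bigr\}
$$
satisfies $f(y^{k+1})-\check f_k(y^{k+1})\le\varepsilon_k$.
\item Move the stability center to
\begin{equation}\label{rule}
x^{k+1}=y^{k+1}+\frac{\lambda_k-1}{\lambda_{k+1}}(y^{k+1}-y^k)
+(\rho-1)\frac{\lambda_k}{\lambda_{k+1}}(y^{k+1}-x^k).
\end{equation}
\end{enumerate}
\end{algorithm}

FPBA1 is the case $\rho=1$ and FPBA2 is the case $\rho=2$. The same
one-parameter rule appears for proximal gradient methods in \cite{WaPe25}. In
\cite{Ouo20a}, $\check f_k$ is a maximum of cutting planes, enriched until the
test of Step~1 is passed. How the model is built plays no role below.

\subsection{The cut given by one step}

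The optimality condition in Step~1 says that $\mu(x^k-y^{k+1})$ is a
subgradient of $\check f_k$ at $y^{k+1}$. Since $\check f_k(z)\le f(z)$ and
$\check f_k(y^{k+1})\ge f(y^{k+1})-\varepsilon_k$, we obtain the \emph{cut}
\begin{equation}\label{cut}
f(y^{k+1})-f(z)\le\mu\langle x^k-y^{k+1},\,y^{k+1}-z\rangle+\varepsilon_k,
\qquad z\in\rit^n.
\end{equation}

\section{Convergence analysis}\label{sec-conv}

For $\rho=1$ and $\rho=2$, the next result gives respectively Theorems 3.1
and 3.2 of \cite{Ouo20a}. The accumulated error is denoted, as there, by
$\vartheta_k=\lambda_{k-1}^{-2}\sum_{i<k}\lambda_i^2\varepsilon_i$.

\begin{theorem}\label{main}
For $0<\rho\le2$ and every $k\ge1$, the iterates of FPBA satisfy
\begin{equation}\label{bound}
f(y^k)-f^*\le\frac{\mu R^2}{2\rho\lambda_{k-1}^2}+\vartheta_k
\le\frac{2\mu R^2}{\rho(k+1)^2}+\vartheta_k.
\end{equation}
\end{theorem}

\prf
Translate so that $x^*=0$ and $f^*=0$, and let $d^i=\lambda_i(x^i-y^{i+1})$.
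Multiplied by $\lambda_{i+1}$, the rule \eqref{rule} reads
$$
\lambda_{i+1}x^{i+1}-(\lambda_{i+1}-1)y^{i+1}
=\lambda_ix^i-(\lambda_i-1)y^i-\rho d^i.
$$
Since $\lambda_0=1$ and $\lambda_iy^{i+1}=\lambda_ix^i-d^i$, it follows that
\begin{equation}\label{unroll}
\lambda_iy^{i+1}-(\lambda_i-1)y^i=x^0-d^i-\rho\sum_{j<i}d^j.
\end{equation}
Take $z=(1-1/\lambda_i)y^i$ in the cut \eqref{cut} of step $i$ and multiply by
$\lambda_i^2$. Convexity and \eqref{lrel} give
$\lambda_i^2f(z)\le\lambda_{i-1}^2f(y^i)$, and $\lambda_i(y^{i+1}-z)$ is the
vector \eqref{unroll}. Hence
\begin{equation}\label{step}
\lambda_i^2f(y^{i+1})-\lambda_{i-1}^2f(y^i)\le
\mu\Bigl\langle d^i,\,x^0-d^i-\rho\sum_{j<i}d^j\Bigr\rangle
+\lambda_i^2\varepsilon_i.
\end{equation}
Add these inequalities for $i<k$. The left-hand sides total
$\lambda_{k-1}^2f(y^k)$. With $s=\sum_{i<k}d^i$, we have
$\|s\|^2=\sum_{i<k}\|d^i\|^2+2\sum_{j<i<k}\langle d^i,d^j\rangle$, so that, as
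$\rho\le2$,
\begin{equation}\label{square}
\sum_{i<k}\Bigl\langle d^i,\,x^0-d^i-\rho\sum_{j<i}d^j\Bigr\rangle
\le\langle s,x^0\rangle-\frac{\rho}{2}\|s\|^2\le\frac{R^2}{2\rho}.
\end{equation}
Divide by $\lambda_{k-1}^2$, which is at least $(k+1)^2/4$.
\qed

\medskip
The estimate \eqref{square} involves neither $f$ nor $\mu$. The extension to
variable proximity parameters given in \cite{Ouo20a} therefore needs no second
pass through the proof.

\begin{proposition}\label{varmu}
The bounds \eqref{bound} remain true if step $i$ uses a parameter $\mu_i$,
where $\mu=\mu_0\ge\mu_1\ge\cdots>0$.
\end{proposition}

\prf
Inequality \eqref{step} holds with $\mu_i$ in place of $\mu$. Let $a_i$ be the
scalar product in it and $S_l=\sum_{i<l}a_i$. By \eqref{square}, every $S_l$
is at most $R^2/(2\rho)$. Thus
$$
\sum_{i<k}\mu_ia_i=\mu_{k-1}S_k+\sum_{l=1}^{k-1}(\mu_{l-1}-\mu_l)S_l
\le\frac{\mu R^2}{2\rho},
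$$
and we conclude as before.
\qed

\begin{remark}
The first bound in \eqref{bound} also holds for any sequence with
$\lambda_{-1}=0$, $\lambda_i\ge1$ and
$\lambda_i(\lambda_i-1)\le\lambda_{i-1}^2$ for $i\ge0$, the relaxation
mentioned in \cite{Ouo20a}. These conditions force $\lambda_0=1$, and they
still give $\lambda_i^2f(z)\le\lambda_{i-1}^2f(y^i)$ because $f(y^i)\ge f^*=0$.
\end{remark}

\begin{remark}
The usual potential can be recovered afterwards. The slack in the last
inequality of \eqref{square} is $\|x^0-\rho s\|^2/(2\rho)$, and $x^0-\rho s$ is
the vector $w^k$ whose norm is followed from step to step in \cite{Ouo20a}.
\end{remark}

\section{Error weights}\label{sec-err}

We now ask whether the first bound in \eqref{bound} for FPBA2 could be reached
with fewer inequalities, or with smaller weights on the errors. In this
section $\rho=2$, and we normalize $\mu=1$, $x^*=0$, $f^*=0$. Put
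$A_i=\lambda_{i-1}^2$ and $g^i=x^i-y^{i+1}$. By \eqref{lrel},
$A_{i+1}-A_i=\lambda_i$. By \eqref{rule}, each $y^j$ is a linear function of
$x^0,g^0,\ldots,g^{j-1}$.

\subsection{An equality case}

Let $n=1$ and $g^i=1$ for all $i$. Then
\begin{equation}\label{line}
y^i=x^0-A_i.
\end{equation}
Indeed, this holds for $i=0$, and if it holds for $i$, then \eqref{unroll}
gives
$$
\lambda_i(x^0-y^{i+1})=(\lambda_i-1)A_i+\lambda_i+2A_i=\lambda_i^3.
$$
For $x^0=2A_k$, the points $y^1,\ldots,y^k$ are positive, so they are the
exact proximal iterates for $f(x)=|x|$. Moreover $f(y^k)=A_k=R^2/(4A_k)$. The
first bound in \eqref{bound} is therefore attained when the errors vanish.
Examples of this kind are standard in worst-case analysis, see
\cite{DrTe14,BTB20}.

\subsection{Uniqueness of the weights}

Let $p^0=x^*=0$ and $p^j=y^j$ for $1\le j\le k$. At these points the cuts read
\begin{equation}\label{cij}
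f(p^i)-f(p^j)\le\langle g^{i-1},p^i-p^j\rangle+\varepsilon_{i-1},
\qquad 1\le i\le k,\quad 0\le j\le k,\quad j\ne i.
\end{equation}
Call weights $m_{ij}\ge0$ a \emph{certificate of order $k$} if the weighted
sum of \eqref{cij} gives the first bound in \eqref{bound} term by term, that
is, if
\begin{itemize}
\item[(a)] $\sum_{i,j}m_{ij}(\phi_i-\phi_j)=A_k(\phi_k-\phi_0)$ for all reals
$\phi_0,\ldots,\phi_k$;
\item[(b)] $\sum_jm_{ij}\le A_i$ for each $i$;
\item[(c)] $Q:=\sum_{i,j}m_{ij}\langle g^{i-1},p^i-p^j\rangle\le\|x^0\|^2/4$
for all $x^0,g^0,\ldots,g^{k-1}$.
\end{itemize}
These are certificates in the sense of performance estimation
\cite{DrTe14,BUGDT26}. Related uniqueness questions for smooth problems are
studied in \cite{GJP26}.

\begin{proposition}\label{unique}
There is exactly one certificate of order $k$. It has $2k-1$ nonzero weights,
namely $m_{i0}=\lambda_{i-1}$ for $1\le i\le k$ and $m_{i,i-1}=A_{i-1}$ for
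$2\le i\le k$.
\end{proposition}

\prf
With these weights, row $i+1$ of \eqref{cij} adds up to \eqref{step}. So (a)
and (b) hold, and (c) is \eqref{square}.

Conversely, take any certificate. The coefficient of $\phi_k$ in (a) gives
$\sum_jm_{kj}-\sum_im_{ik}=A_k$. By (b), all the $m_{ik}$ vanish and
$\sum_jm_{kj}=A_k$. This settles the case $k=1$. Let $k\ge2$, write
$\lambda=\lambda_{k-1}$, and restrict the vectors in (c) to a line.

First take $x^0=2\lambda$, $g^{k-1}=1$ and all other $g^i=0$. Then
$p^1=\cdots=p^{k-1}=x^0$ and $p^k=x^0-1$. Condition (c) becomes
$2\lambda m_{k0}-\lambda^2\le\lambda^2$, so $m_{k0}\le\lambda$.

Next take $x^0=2A_k$ and all $g^i=1$. By (a) with $\phi_j=p^j$ and by
\eqref{line}, we have $Q=A_k^2$, so (c) is an equality. The derivative of $Q$
with respect to $g^{k-1}$ thus vanishes at this point. Only row $k$ depends on
$g^{k-1}$, and $p^k=x^{k-1}-g^{k-1}$, so $\sum_jm_{kj}(p^k-p^j-1)=0$. Using
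\eqref{line} again,
$$
A_k=m_{k0}A_k-\sum_{j=1}^{k-1}m_{kj}(A_k-A_j)
\le m_{k0}A_k-\lambda(A_k-m_{k0})\le\lambda^2=A_k.
$$
The first inequality uses $A_k-A_j\ge\lambda$, which is strict for $j<k-1$.
The second uses $m_{k0}\le\lambda$. Both must be equalities, so
$m_{k0}=\lambda$, $m_{k,k-1}=A_k-\lambda=A_{k-1}$, and the rest of row $k$ is
zero.

The other rows form a certificate of order $k-1$: for (a) subtract row $k$,
and for (c) set $g^{k-1}=0$. The result follows by induction.
\qed

\medskip
Proposition~\ref{unique} concerns the sharp bound for FPBA2 and the
inequalities \eqref{cij}. We make no such claim for FPBA1, or for arguments
that use more information on the bundle.

\section{Conclusion}\label{sec-con}

The complexity estimates of both fast proximal bundle algorithms follow from
adding the cuts and expanding one square. The tolerances pass through the sum
with the weights $\lambda_i^2$, and the second momentum term only changes the
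coefficient of the cross terms. For the sharp estimate of FPBA2, this is the
only weighted sum of the cuts \eqref{cij} that yields the result.

\end{document}
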